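# Placing a Shockwave in the ARZ Traffic Model Without Any Measurement: *Explicit Inputs and Sharp Rates*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Diagne, Shang and Yu steer a shock of the Aw-Rascle-Zhang (ARZ) model to a prescribed position using three boundary controls and five measurements. We show that all five measurements can be removed, and we determine the price. The pressure is smooth, positive and increasing, with $(\rho p)''>0$. We consider solutions whose shock stays inside the road and whose states stay near the two steady ones. One small open-loop input handles all small compatible Lipschitz perturbations of a standing shock located anywhere in a given compact subinterval. At constant amplitude, the shock position converges exponentially. At fading amplitude, the whole solution converges in $H^2$ at the rate $t^{-1/2}$, and no input that creates no new shock does better for two different standing shocks. If additional weak shocks are allowed, an input of Hölder exponent $\alpha$ can reach the steady state exactly, in finite time, if and only if $\alpha<1/2$.

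## I. INTRODUCTION

The ARZ model [1], [2] for the traffic density $\rho$ and the generalized momentum $z$ is

$$
\partial_t\rho+\partial_x(\rho v)=0,\qquad \partial_t z+\partial_x(zv)=0,\qquad v=w-p(\rho),\quad w=\frac z\rho. \tag{1}
$$

Here $v$ is the speed, $p$ is the pressure, and $w$ is a marker carried by each vehicle. The tail of a queue is a shock between free and congested traffic. Constant boundary data cannot select its position, because every translate of a standing shock is again a steady solution.

The usual remedy is feedback. Perrollaz [3] stabilized scalar shocks by measuring an average of the state near the target. Bastin, Coron, Hayat and Shang used the shock position and the adjacent traces for the Burgers equation [4] and for hydraulic jumps [5]. Traffic shocks were treated by backstepping in [6] and, for ARZ, with four controls in [7]. Cao, Diagne, Shang and Yu [8] state local exponential stability in $H^2$ with the three controls $\rho(t,0)$, $z(t,0)$, $z(t,L)$. Their law measures the shock position, three traces at the moving shock, and the outlet density.

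Shocks under periodic boundary forcing have also been studied, for scalar laws in [9] and for divergent nozzles in [10]. In a divergent nozzle, the geometry already stabilizes the steady shock [11]. We know of no work in which small forcing alone selects the position of a neutrally stable shock.

We keep the three controls of [8], use no measurement, and obtain three results under the assumptions of Section II.

1. A smooth input, fixed in advance, brings the shock to the target from an unknown initial position. The whole solution can be made to converge at the rate $t^{-1/2}$.
2. Among solutions with a single shock, this rate is optimal. In particular, exponential convergence of the whole solution does require a measurement.
3. Rough inputs, which create weak shocks, can finish in finite time. The exact threshold is the Hölder exponent $1/2$, and at amplitude $\varepsilon$ the optimal time is of order $\varepsilon^{-2}$.

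The idea is to mark a platoon at the inlet by raising $w$, and to ramp $z(t,L)$ upward around the time at which that platoon should leave. A longer queue makes the platoon arrive later on the ramp, and the outlet then discharges extra vehicles. This effect is quadratic, so the linearized model does not see it. Alternatively, one could erase the initial position by pushing the shock off the road and creating a new one. We exclude this, as [8] does. Our shock never strays more than a small distance from the segment between its initial position and the target.

The mechanism is related to vibrational control [12] and to injection locking [13]. The proofs use vehicle-label coordinates [14]–[16], Newell's way of gluing a free and a congested solution [17], a maximal-function estimate in the style of [18], and Young's argument for Riemann sums [19]. No theorem of [8] is used.

Section II states the results. Section III constructs solutions and derives a scalar phase equation. Section IV treats smooth inputs, Section V treats finite time, and Section VI concludes.

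## II. PROBLEM STATEMENT

We consider (1) on $[0,L]$ and assume

$$
p\in C^\infty((0,\infty)),\qquad p>0,\qquad p'>0,\qquad (\rho p)''>0. \tag{2}
$$

Compared with [8], we ask for more smoothness and for a positive second derivative in place of strict convexity.

Fix a free state $(\rho_f^*,z_f^*)$ and a congested state $(\rho_c^*,z_c^*)$ with $\rho_f^*<\rho_c^*$, the same marker $w^*$, and the same flow $\rho v=q^*>0$. By (2), the characteristic speed $\lambda=v-\rho p'$ is positive at the first and negative at the second. Let $\mathcal S_y$ be the standing shock that joins them at $x=y$. The target is $\mathcal S_{x_s^*}$, with $0<x_s^*<L$.

An *input* is a continuous function of time alone,

$$
U(t)=\big(\rho(t,0),\,z(t,0),\,z(t,L)\big).
$$

Its steady value is $U^*=(\rho_f^*,z_f^*,z_c^*)$, and we write $\zeta(t)=z(t,L)$.

Let $u=1/v$ be the pace, with steady values $u_f^*<u_c^*$. Set

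$$
\Omega_f=\{|u-u_f^*|\le\eta,\ |w-w^*|\le\eta\},\qquad \Omega_c=\{|u-u_c^*|\le\eta,\ |w-w^*|\le\eta\}.
$$

The small constant $\eta>0$ depends only on $p$ and the two states.

**Definition 1.** A *front solution* is a weak solution of (1) on $(0,\infty)\times(0,L)$ with the following properties. There is a Lipschitz curve $x_s(t)\in(0,L)$ such that the state lies in $\Omega_f$ to its left and in $\Omega_c$ to its right. The initial datum and the input are attained as strong $L^1_{\rm loc}$ traces.

It is a *single-shock solution* if it is Lipschitz on each side of the curve over bounded time intervals. It is *admissible* if it satisfies the entropy inequalities (9) below.

For a single-shock solution, let $e(t)$ be the $W^{1,\infty}$ norm of its deviation from the two steady states, summed over $(0,x_s(t))$ and $(x_s(t),L)$. Let $E(t)$ be the corresponding $H^2$ norm. The distance used in [8] is $E+|x_s-x_s^*|$. We have $e\le CE$ while $x_s$ stays away from $0$ and $L$.

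Fix a compact interval $K\subset(0,L)$ of positive length containing $x_s^*$. Let $\mathcal X_\delta$ be the set of initial data such that:

- the shock is at some $x_s^0\in K$, and $e(0)\le\delta$;
- $w$ is continuous at $x_s^0$;
- the boundary values agree with $U^*$.

We write $I^0$ for the segment with endpoints $x_s^0$ and $x_s^*$. Unless stated otherwise, positive constants such as $c,C$ depend only on $p$, the steady states, $L$, $K$ and $x_s^*$.

The flow as a function of $(z,w)$ is $Q(z,w)=z-(z/w)p(z/w)$. Since $\partial_z\log Q=1/z-p'/(wv)$, one more differentiation gives

$$
\kappa:=\partial_z\partial_w\log Q(z_c^*,w^*)=\left.\frac{v\,(\rho p)''+p'\,(\rho p)'}{w^2v^2}\right|_{(\rho_c^*,z_c^*)}>0. \tag{3}
$$

**Theorem 1.** *There are $\varepsilon_*,\delta_*,t_0,c,C>0$ with the following property. For each nonincreasing sequence $(\varepsilon_j)_{j\ge0}$ in $(0,\varepsilon_*]$, there is a smooth input with $\|U-U^*\|_{W^{1,\infty}}\le C\varepsilon_0$ under which every datum in $\mathcal X_\delta$, $\delta\le\delta_*$, has a unique single-shock solution. For all $t\ge0$,*

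$$
e(t)+\operatorname{dist}(x_s(t),I^0)\le C(\delta+\varepsilon_0), \tag{4}
$$

*and for $t\ge t_0$,*

$$
E(t)\le C\varepsilon_{\lfloor ct\rfloor},\qquad |x_s(t)-x_s^*|\le C\exp\Big(-\frac\kappa2\sum_{j<\lfloor ct\rfloor}\varepsilon_j^2\Big). \tag{5}
$$

*If the sequence is constant, the input is periodic from some time on.*

A constant sequence thus gives exponential convergence of $x_s$ to exactly $x_s^*$. The choice $\varepsilon_j=\min\{\varepsilon,(\kappa(j+1))^{-1/2}\}$, with any $\varepsilon\le\varepsilon_*$, gives

$$
E(t)+|x_s(t)-x_s^*|\le C_\varepsilon\,t^{-1/2},\qquad t\ge t_0.
$$

**Theorem 2.** *There are $t_1,c,C,c_0>0$ with the following property. Let two single-shock solutions have the same input and start from $\mathcal S_{y_1}$ and $\mathcal S_{y_2}$, with $y_1\ne y_2$. Then, for $t\ge t_1$,*

$$
\|\rho_1(t)-\rho_2(t)\|_{L^1}\ge c\,|y_1-y_2|\exp\Big(-C\int_0^{t+t_1}e_1(s)^2\,ds\Big). \tag{6}
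$$

*Consequently,*

$$
\limsup_{t\to\infty}\ \sqrt t\,\sum_{i=1}^2\big(e_i(t)+|x_{s,i}(t)-x_s^*|\big)\ge c_0.
$$

**Corollary 1.** *Let $r(t)$ be positive and nonincreasing, and let $\delta\le\delta_*$. There is an input under which every datum in $\mathcal X_\delta$ has a single-shock solution with $x_s(t)\to x_s^*$ and $e(t)=O(r(t))$ if and only if $\int_0^\infty r^2\,dt=\infty$.*

**Theorem 3.** *There are $\varepsilon_*,\delta_*,c,C>0$ such that the following hold.*

*(i) Let $0<\alpha<1/2$ and $0<\varepsilon\le\varepsilon_*$. There are an input and a time $t_*$ with*

$$
\|U-U^*\|_{C^\alpha}\le C\varepsilon,\qquad t_*\le\frac{C}{(1-2\alpha)\varepsilon^2},
$$

*such that every admissible front solution with this input equals $\mathcal S_{x_s^*}$ for $t\ge t_*$. Every datum in $\mathcal X_\delta$, $\delta\le\delta_*$, has such a solution, with $\operatorname{dist}(x_s(t),I^0)\le C(\delta+\varepsilon)$.*

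*(ii) Let two front solutions, admissible or not, have the same input and start from $\mathcal S_{y_1}$ and $\mathcal S_{y_2}$, with $y_1\ne y_2$. If they coincide at time $t$, then $U\notin C^{1/2}([0,t])$ and*

$$
t\,\sup_{[0,t]}|U-U^*|^2\ge c\,|y_1-y_2|.
$$

## III. WELL-POSEDNESS OF THE SYSTEM

### A. Vehicle coordinates

Given a front solution, define the vehicle label $N$ by $N_t=\rho v$, $N_x=-\rho$ and $N(0,0)=0$. The map $(t,x)\mapsto(N(t,x),x)$ is bi-Lipschitz onto

$$
\mathcal D=\{(n,x):0<x<L,\ n>N(0,x)\}.
$$

Let $T(n,x)$ be the time at which vehicle $n$ passes $x$, and let $\tau(n)=T(n,L)$ be its exit time.

The reciprocal of the flow is $H(u,w)=u/p^{-1}(w-1/u)$. Direct differentiation gives

$$
a:=-H_u=\frac{\lambda}{\rho^2p'},\qquad H_{uu}=\frac{v^3(\rho p)''}{(\rho p')^3}>0.
$$

Choose $a_0>0$, and then $\eta$ small, so that $a\ge2a_0$ on $\Omega_f$ and $a\le-2a_0$ on $\Omega_c$.

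**Lemma 1.** *For a front solution, $w=W(n)$ depends only on the label. The function $W$ is determined by the initial datum for $n<0$ and by the inlet input for $n>0$. Moreover,*

$$
T_x=u,\qquad T_n=H(u,W(n)),\qquad\text{so that}\quad u_n-\partial_xH(u,W(n))=0, \tag{7}
$$

$$
\tau'(n)=\frac1{Q(\zeta(\tau(n)),W(n))}. \tag{8}
$$

*The front is a graph $x=\xi(n)$ with $|\xi'|\le a_0$. Conversely, a Lipschitz solution $T$ of (7) with states in $\Omega_f\cup\Omega_c$ yields a weak solution of (1).*

*Proof.* The second equation in (1) says that $w\,dN=dZ$ for a Lipschitz function $Z$. In the coordinates $(n,x)$ this reads $Z_x=0$, $Z_n=w$. Sections of $\mathcal D$ at fixed $n$ are intervals, so $w=W(n)$, and the traces identify $W$.

Inverting $N$ gives (7). The outlet trace gives $N_t(t,L)=Q(\zeta(t),W(N(t,L)))$, which is (8).

Differentiate $N$ along the curves $x_s(t)\pm h$ and let $h\to0$. This gives

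$$
q^*-\rho_f^*\dot x_s=q^*-\rho_c^*\dot x_s+O\big(\eta(1+|\dot x_s|)\big).
$$

Hence $\dot x_s=O(\eta)$, and the front is a graph with $|\xi'|\le a_0$ when $\eta$ is small.

For the converse, invert $T$ in $n$ to obtain $N$. Then $N$ and $\int_0^NW$ are potentials for the two equations in (1). ∎

Admissibility means that Kruzhkov's inequalities for (7) hold in $\{n>0\}$:

$$
\partial_n|u-k|-\partial_x\big[\operatorname{sgn}(u-k)\,(H(u,W)-H(k,W))\big]\le0 \tag{9}
$$

for all $k\in[u_f^*-\eta,u_c^*+\eta]$. For $BV$ solutions, this is the usual condition that vehicles slow down across each shock.

We use the notation

$$
\ell(y)=u_f^*y+u_c^*(L-y),\qquad \ell^*=\ell(x_s^*),\qquad t_1=L(u_c^*+\eta),\qquad n_1=\frac L{2a_0}.
$$

Thus $\ell(y)$ is the travel time through $\mathcal S_y$. For every front solution and every $n\ge0$, the travel time $\tau(n)-T(n,0)=\int_0^Lu\,dx$ lies in $(0,t_1]$.

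### B. Single-shock solutions

**Lemma 2.** *Let $\delta$ be small, $U(0)=U^*$ and $\|U-U^*\|_{W^{1,\infty}}\le\delta$. Every datum in $\mathcal X_\delta$ has a unique single-shock solution for as long as the shock stays in $(0,L)$. It satisfies $e(t)\le C\delta$, $|\xi'|\le C\delta$ and*

$$
\tau(n)-T(n,0)=\ell(\xi(n))+O(\delta),\qquad n\ge0. \tag{10}
$$

*Proof.* The data determine $W$, with $\|W-w^*\|_{W^{1,\infty}}\le C\delta$. Equation (8) with $\tau(N(0,L))=0$ then determines $\tau$, and hence $u$ at the outlet. So $u$ is known on $\partial\mathcal D$. It is continuous there, with Lipschitz constant $O(\delta)$, except at $P=(N(0,x_s^0),x_s^0)$. This point splits $\partial\mathcal D$ into a free part and a congested part.

The characteristic issued from a boundary point $(m,y(m))$ carries the value $u(m)$ and is given by

$$
X(n;m)=y(m)+\int_m^na(u(m),W(k))\,dk. \tag{11}
$$

It leaves the strip $0\le x\le L$ within $n-m\le n_1$. Therefore

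$$
\partial_mX=y'(m)-a(u(m),W(m))+O(\delta).
$$

At the inlet and the outlet, $y'=0$ and $|a|\ge2a_0$. On the initial curve, $y'=-1/\rho$ and $a+1/\rho=v/(\rho^2p')>0$. Thus characteristics from the same part of the boundary do not cross.

The free characteristics define $u^f$ to the left of the rightward characteristic from $P$. The congested ones define $u^c$ to the right of the leftward characteristic from $P$. Both functions are within $O(\delta)$ of their steady values in $W^{1,\infty}$.

Let $T^f,T^c$ be their potentials in (7), normalized to vanish on the initial curve. They have the prescribed values at $x=0$ and $x=L$, respectively. In the wedge where both are defined,

$$
\partial_x(T^c-T^f)\ge c,\qquad \partial_n(T^c-T^f)=O(\delta).
$$

So $T^f=T^c$ defines a curve $\xi$ issuing from $P$, with $\xi'=O(\delta)$. Glue $T^f$ on its left to $T^c$ on its right. By Lemma 1, this is a solution with the stated bounds.

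Any other single-shock solution has the same $W$, $\tau$ and boundary values. Its backward characteristics reach $\partial\mathcal D$, because $|\xi'|\le a_0$. It therefore has the same $u^f$ and $u^c$, and continuity of $T$ forces the same front. ∎

### C. The phase equation

For a constant $\theta_0$, introduce new clocks for time and for labels:

$$
\theta(t)=\theta_0+\int_{\ell^*}^tQ(\zeta(s),w^*)\,ds,\qquad \nu(n)=\int_0^n\frac{q^*\,dm}{Q(z_c^*,W(m))}. \tag{12}
$$

Write $\zeta=z_c^*+A(\theta)$ and $W=w^*+B(\nu)$. Conversely, small continuous functions $A$ and $B$ determine both clocks, and hence $\zeta$ and $W$.

By (8), the *phase* $\varphi(\nu)=\theta(\tau(n))-\nu$ satisfies

$$
\varphi'=-F\big(A(\nu+\varphi),B(\nu)\big),\qquad
F(A,B)=1-\frac{Q(z_c^*+A,w^*)\,Q(z_c^*,w^*+B)}{q^*\,Q(z_c^*+A,w^*+B)}. \tag{13}
$$

We have $F(A,0)=F(0,B)=0$ and $F_{AB}(0,0)=\kappa$. By (3), we may take $\eta$ so small that

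$$
\kappa/2\le F_{AB}\le2\kappa \tag{14}
$$

throughout the relevant range.

**Remark 1.** If $A\equiv0$ or $B\equiv0$, the phase is conserved, so both signals are needed. In particular, the mechanism is absent from the first-order Lighthill-Whitham-Richards model, where $w$ is constant.

## IV. CONVERGENCE TO THE STEADY STATE IN $H^2$ NORM

### A. Pulses

Fix a smooth function $\sigma$ supported in $(-3,3)$ with $\sigma(s)=s$ on $[-2,2]$. Fix a smooth $\beta\ge0$ supported in $(-\frac12,\frac12)$ with $\int\beta=1$. Put $R=2q^*t_1$ and $\nu_0=n_1+R$.

Given scales $r_j$ and amplitudes $\varepsilon_j$, place consecutive *cells* $[\mu_j-3r_j,\mu_j+3r_j]$, $j\ge0$, starting at $\nu_0$. Define

$$
A(\theta)=\sum_j\varepsilon_j\,\sigma\Big(\frac{\theta-\mu_j}{r_j}\Big),\qquad
B(\nu)=\sum_j\varepsilon_j\,\beta\Big(\frac{\nu-\mu_j}{r_j}\Big). \tag{15}
$$

We always take $|\theta_0|\le R/2$. Every front solution driven by these signals then has

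$$
\varphi(0)=\theta_0+q^*(\tau(0)-\ell^*)\in[-R,R],
$$

and its phase is constant on $[0,\nu_0]$.

**Lemma 3.** *Let the amplitudes be small. Across cell $j$, equation (13) preserves $[-r_j,r_j]$ and $[-r_j/2,r_j/2]$. Two solutions that start in $[-r_j,r_j]$ keep their order. Their distance does not increase, and it is multiplied by at most $e^{-\kappa\varepsilon_j^2/2}$ over the cell. At the end of the cell,*

$$
|\varphi|\le(1-\kappa\varepsilon_j^2/8)\,r_j. \tag{16}
$$

*Proof.* The phase moves only when $|\nu-\mu_j|<r_j/2$. For these $\nu$ and for $|\varphi|\le r_j$, we have $A(\nu+\varphi)=\varepsilon_j(\nu-\mu_j+\varphi)/r_j$. If also $|\varphi|\ge r_j/2$, this has the sign of $\varphi$. By (14), $F$ has the sign of $AB$, which proves both invariance claims.

Again by (14),

$$
\partial_\varphi F\big(A(\nu+\varphi),B(\nu)\big)\ge\frac{\kappa\varepsilon_j^2}{2r_j}\,\beta\Big(\frac{\nu-\mu_j}{r_j}\Big).
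$$

Integration gives the contraction. Comparison with the solutions starting at $\pm r_j/2$ gives $|\varphi|\le\frac12r_j(1+e^{-\kappa\varepsilon_j^2/2})$ at the end of the cell. This implies (16) when $\kappa\varepsilon_j^2\le2$. ∎

### B. Proof of Theorem 1

*Step 1: the signals.* Take $r_j=R$ in (15). If $(\varepsilon_j)$ is constant, let $\theta_0\in[-R/2,R/2]$ be a fixed point of the map across one cell, which exists by Lemma 3. Otherwise take $\theta_0=0$. This defines $\zeta$ and $W$.

Let $\bar\varphi$ solve (13) with $\bar\varphi(0)=\theta_0$, and let $\bar\tau$ be the corresponding exit time, so that $\bar\tau(0)=\ell^*$. Extend $W$ by $w^*$ and $\bar\tau$ by $\ell^*+n/q^*$ for $n<0$.

*Step 2: a reference solution whose shock never moves.* Starting from the outlet states $(z,w)=(\zeta(\bar\tau(n)),W(n))$, use (11) to construct $\bar u^c$ on $\mathbb R\times[0,L]$. Let $\bar T^c$ be its potential, with $\bar T^c(n,L)=\bar\tau(n)$.

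On the line $x=x_s^*$, define $\bar u^f$ near $u_f^*$ by

$$
H(\bar u^f,W(n))=H(\bar u^c,W(n)).
$$

This is possible because $H_u\ne0$ on $\Omega_f$. Extend $\bar u^f$ along characteristics, in both directions, to $\mathbb R\times[0,L]$. As in Lemma 2, the characteristics do not cross when $\varepsilon_0$ is small. The potential of $\bar u^f$ can be normalized so that

$$
\bar T^f(n,x_s^*)=\bar T^c(n,x_s^*)\quad\text{for all }n. \tag{17}
$$

Define the inlet input at time $\bar T^f(n,0)$ to be the state $(u,w)=(\bar u^f(n,0),W(n))$. The reference outlet data are steady for $n\le n_1+R/2$, so the inlet is steady for $n\le R/2$, and $\bar T^f(0,0)=0$. The resulting input is smooth, equals $U^*$ near $t=0$, and satisfies $\|U-U^*\|_{W^{1,\infty}}\le C\varepsilon_0$. It does not depend on the initial datum.

If $(\varepsilon_j)$ is constant, then $\bar\varphi$ is eventually periodic. So are $W$, $\bar u^c$, $\bar u^f$ and $\bar\tau-\bar T^f(\cdot,0)$, with a common period in $n$. Hence the inlet and outlet inputs are eventually periodic, with a common period in $t$.

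*Step 3: global existence.* Apply Lemma 2 with $\delta+C\varepsilon_0$ in place of $\delta$. For $n\le0$ we have $\xi(n)=x_s^0+O(\delta+\varepsilon_0)$. For $n\ge0$, subtract (10) for the reference solution from (10) for the actual one:

$$
\ell(\xi(n))-\ell^*=\tau(n)-\bar\tau(n)+O(\delta+\varepsilon_0).
$$

By Lemma 3, $\varphi-\bar\varphi$ keeps its sign and does not grow in modulus. By (12),

$$
\varphi-\bar\varphi=(q^*+O(\varepsilon_0))(\tau-\bar\tau).
$$

Since $\ell$ is affine and nonconstant, $\xi(n)$ stays within $O(\delta+\varepsilon_0)$ of $I^0\subset K$. For small $\delta_*$ and $\varepsilon_*$, the shock therefore never reaches the boundary. This proves global existence and (4).

*Step 4: decay.* For $n\ge n_1$, every free characteristic comes from the inlet, so $T^f=\bar T^f$. By (7), the difference $D=T^c-\bar T^c$ satisfies

$$
D_n+\tilde aD_x=0
$$

with a Lipschitz coefficient $\tilde a\le-2a_0$. Follow its characteristics back to the outlet. Using (17) and $\partial_x(T^c-T^f)\ge c$, we obtain

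$$
|\xi(n)-x_s^*|\le C|D(n,x_s^*)|\le C\sup_{n-n_1\le m\le n}|\tau(m)-\bar\tau(m)|. \tag{18}
$$

At time $t$, every label $n$ on the road is at least $q^*t/2-C$. Choose $c$ small and $t_0$ large. Then, for $t\ge t_0$ and $m\ge n-2n_1$, the point $\nu(m)-R$ lies beyond the first $\lfloor ct\rfloor$ cells. Lemma 3 and (18) give the second estimate in (5).

On these labels, $W$ and the outlet data of both solutions are smooth, and they are within $C\varepsilon_{\lfloor ct\rfloor}$ of their steady values in $C^2$. Formula (11) and Step 2 transfer this bound to $u^c$ and $u^f$. On each side of the shock, the change of variables has bounded derivatives up to order two. This proves the first estimate in (5). ∎

### C. Proof of Theorem 2

The two solutions have the same $N(t,0)$ and the same $W$, with $W=w^*$ for $n<0$. Let $M_i(t)=\int_0^L\rho_i\,dx$, and put

$$
g=\varphi_2-\varphi_1=\int_{\tau_1(n)}^{\tau_2(n)}Q(\zeta(s),w^*)\,ds.
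$$

Then $|g|$ is comparable to $|\tau_2-\tau_1|$. Until vehicle $0$ leaves, the outflow is $Q(\zeta,w^*)$. Therefore

$$
g(0)=M_2(0)-M_1(0)=(\rho_c^*-\rho_f^*)(y_1-y_2),\qquad M_2(t)-M_1(t)=N_1(t,L)-N_2(t,L). \tag{19}
$$

These identities hold for all front solutions with a common input that start from standing shocks.

Fix $t\ge t_1$, and consider labels $0\le n\le N_1(t,L)$. Both exit times lie in $[0,t+t_1]$. Let $f=e_1\mathbf 1_{[0,t+t_1]}$, and let $\mathcal Mf$ be its uncentered Hardy-Littlewood maximal function.

The equation $z_t=-(zv)_x$ gives $|\zeta'|\le Ce_1$ almost everywhere. Vehicle $n$ is at the outlet at time $\tau_1(n)$, so $|W(n)-w^*|\le Ce_1(\tau_1(n))$. Hence (13) and (14) give

$$
|g'|\le2\kappa\,|B|\,|\zeta(\tau_2)-\zeta(\tau_1)|\le C\,f(\tau_1)\,(\mathcal Mf)(\tau_1)\,|g|.
$$

The map $\nu\mapsto\tau_1$ is bi-Lipschitz, and the maximal theorem gives $\int f\,\mathcal Mf\le C\int f^2$. Gronwall's inequality yields

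$$
|g|\ge|g(0)|\,e^{-C\int f^2}.
$$

At $n=N_1(t,L)$, (19) gives $|M_2(t)-M_1(t)|\ge c|\tau_2-\tau_1|\ge c|g|$. This proves (6).

Choose $c_0$ with $Cc_0^2\le1/4$, where $C$ is the constant in (6). If the stated upper limit were less than $c_0$, the left side of (6) would be $O(t^{-1/2})$. The right side would be at least a positive multiple of $t^{-1/4}$, a contradiction. ∎

*Proof of Corollary 1.* If $\int r^2=\infty$, apply Theorem 1 with $\varepsilon_j=\min\{\varepsilon_*,r((j+1)/c)\}$. If $\int r^2<\infty$, then $r\to0$, so any two of the solutions would approach each other in $L^1$. For two different standing shocks in $K$, this contradicts (6). ∎

## V. FINITE-TIME PLACEMENT

We use two classical facts about scalar conservation laws.

**(F1)** Suppose the flux is smooth and independent of $x$, and its characteristic speed has one strict sign on an interval $I$. Smooth initial and inflow data with values in $I$ generate a unique $BV$ entropy solution on bounded time intervals. It takes values in $I$ and attains both data [20].

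**(F2)** For an autonomous uniformly concave flux, bounded data on $\mathbb R$ generate an entropy solution. It obeys the maximum principle, has finite propagation speed, and is locally $BV$ at positive times [21].

### A. Proof of Theorem 3(i)

*Step 1: the input.* In (15), take $\theta_0=0$ and

$$
r_0=R,\qquad \varepsilon_j=\varepsilon\,(r_j/R)^\alpha,\qquad r_{j+1}=(1-\kappa\varepsilon_j^2/8)\,r_j.
$$

Then $r_j\downarrow0$, and

$$
\sum_jr_j=\frac{8R^{2\alpha}}{\kappa\varepsilon^2}\sum_j\frac{r_j-r_{j+1}}{r_j^{2\alpha}}
\le\frac{8R^{2\alpha}}{\kappa\varepsilon^2}\int_0^Rr^{-2\alpha}\,dr=\frac{8R}{\kappa(1-2\alpha)\varepsilon^2}.
$$

The cells therefore accumulate at a finite point $\nu_*$. The corresponding label satisfies $n_*\le C/((1-2\alpha)\varepsilon^2)$. The bumps have disjoint supports and $C^\alpha$ norms $O(\varepsilon)$, so $A$ and $B$ have $C^\alpha$ norms $O(\varepsilon)$.

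By (16) and induction, every solution of (13) with $|\varphi(0)|\le R$ satisfies $|\varphi|\le r_j$ in cell $j$. Hence

$$
\varphi(\nu)=0\qquad\text{for all }\nu\ge\nu_*. \tag{20}
$$

Let $\bar\tau$ be the exit time corresponding to $\bar\varphi(0)=0$. Let vehicle $n$ enter at time $\bar\tau(n)-\ell^*$, with marker $W(n)$ and with the free pace defined by $H(u,W(n))=\bar\tau'(n)$. By (8), the resulting input satisfies $\|U-U^*\|_{C^\alpha}\le C\varepsilon$.

*Step 2: every admissible front solution reaches the target.* By (20), $\tau=\bar\tau$ for $n\ge n_*$. On these labels $W=w^*$, the boundary paces are $u_f^*$ and $u_c^*$, and every vehicle has travel time $\ell^*$.

Put $b(n)=\min\{\xi(n),a_0(n-n_*)\}$, so that $b(n_*)=0$ and $b'\le a_0$. Use (9) with $k=u_f^*$ on the region $0<x<b(n)$. There the entropy flux is at least $2a_0|u-u_f^*|$, and its trace at $x=0$ vanishes. Cutting off near $x=0$ and $x=b(n)$ gives

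$$
\frac d{dn}\int_0^{b(n)}|u-u_f^*|\,dx\le0
$$

in the sense of distributions. Thus $u=u_f^*$ in this region. In the same way, $u=u_c^*$ for $x>\max\{\xi(n),L-a_0(n-n_*)\}$.

For $n\ge n_*+L/a_0$, the two regions fill the road. Then $\ell(\xi(n))=\ell^*$, so $\xi(n)=x_s^*$. We take $t_*=\bar\tau(n_*+L/a_0)$.

*Step 3: existence.* Take a datum in $\mathcal X_\delta$. For labels $n\le n_1$ the input is steady, since $\nu_0=n_1+R$. The construction of Lemma 2 applies on these labels. At $n=n_1$ it gives $u^f\equiv u_f^*$ and $u^c\equiv u_c^*$.

Continue $\tau$ by (13). In cell $j$ we have $\nu_*-\nu\ge6r_{j+1}>r_j\ge|\varphi|$, so $\nu+\varphi<\nu_*$. The flux and the boundary data in (7) are therefore smooth for $n_1\le n<n_*$. By (F1), $u^f$ and $u^c$ continue on $[n_1,n_*)\times[0,L]$ as entropy solutions, driven by the inlet and the outlet respectively. They stay within $C\varepsilon$ of their steady values.

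Their potentials are Lipschitz, so both functions have weak limits at $n=n_*$. Extend each limit to $\mathbb R$ by its steady value, and continue by (F2). Since the speeds have fixed signs, the continuations attain the steady inflow values. Inequality (9) persists across $n=n_*$, because $\int|u-k|\psi\,dx$ is weakly lower semicontinuous for $\psi\ge0$.

For $n\ge n_1$, the potentials satisfy $\partial_x(T^c-T^f)\ge c$, $\partial_n(T^c-T^f)=O(\varepsilon)$ and

$$
(T^c-T^f)(n,x)=\tau(n)-\bar\tau(n)+\ell^*-\ell(x)+O(\varepsilon).
$$

As in Step 3 of Section IV-B, this difference has a unique zero $\xi(n)$, within $C(\delta+\varepsilon)$ of $I^0$. Moreover, $\xi'=O(\varepsilon)$.

The function $T=\max\{T^f,T^c\}$ solves (7) almost everywhere. Its pace is locally $BV$ away from $n=n_*$ and jumps upward at $\xi$, which is admissible for the concave flux $-H$. By Lemma 1, it defines the required admissible front solution. ∎

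### B. Proof of Theorem 3(ii)

Assume $y_2<y_1$, so that $\tau_1(0)<\tau_2(0)$. Up to time $\tau_1(0)$, the two outflows agree and $M_2-M_1$ is constant. If the solutions coincide at time $t$, then (19) gives a positive label whose two exit times both equal $t$. Let $\hat n$ be the first positive label with equal exit times. Then $\hat n\le Ct$.

By (13) and (14), $|g'|\le C\sup_{[0,t]}|U-U^*|^2$ up to the label $\hat n$, where $g$ vanishes. Together with (19), this proves the bound on $t$.

Now suppose that $U\in C^{1/2}([0,t])$. Then $W\in C^{1/2}([0,\hat n])$. In the rest of the proof, constants may depend on these norms.

Put $\Phi(s,n)=\log Q(\zeta(s),W(n))$. This function is $1/2$-Hölder, and

$$
|\Phi(s,n)-\Phi(s',n)-\Phi(s,n')+\Phi(s',n')|\le C|s-s'|^{1/2}|n-n'|^{1/2}. \tag{21}
$$

Define

$$
G(n,m)=\int_{\tau_1(n)}^{\tau_2(n)}e^{\Phi(s,m)}\,ds,\qquad G(n)=G(n,n).
$$

The continuous function $G(n)$ is comparable to $\tau_2(n)-\tau_1(n)$. It is positive before $\hat n$ and vanishes at $\hat n$.

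For large $k$, set $d=2^{-k}$. Let $J_k$ run from the last label before $\hat n$ with $G=2d$ to the next label with $G=d$. Then $d\le G\le2d$ on $J_k$. These intervals have disjoint interiors, so $\sum_k|J_k|<\infty$. We will show that $|J_k|\ge c/k$, which is a contradiction.

Take $m<m'=m+h$ in $J_k$ with $h\le d$. For $n\in[m,m']$, (8) and (21) give

$$
\partial_nG(n,m)=e^{\Phi(\tau_2,m)-\Phi(\tau_2,n)}-e^{\Phi(\tau_1,m)-\Phi(\tau_1,n)}=O(\sqrt{dh}).
$$

Hence $G(m',m)=G(m)(1+O(h))$. Replacing the second argument $m$ by $m'$, and using (21) again, we obtain

$$
\log G(m')-\log G(m)=\omega(m,m')+O(\sqrt{dh}), \tag{22}
$$

where $\omega(m,m')=\Phi(\tau_1(m'),m')-\Phi(\tau_1(m'),m)$.

We have $|\omega(m,m')|\le C|m'-m|^{1/2}$. For $m<m'<m''$, (21) also gives

$$
|\omega(m,m'')-\omega(m,m')-\omega(m',m'')|\le C(m''-m). \tag{23}
$$

Divide $J_k$ into $2^i$ equal parts, where $i\ge0$ is minimal subject to $h=2^{-i}|J_k|\le d$. For large $k$ we have $|J_k|\le1$, so $i\le k$.

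By (23), each round of bisection changes the sum of $\omega$ over the partition by $O(|J_k|)$. The final sum is therefore $O(|J_k|^{1/2}+k|J_k|)$.

If $i\ge1$, then $d<2h$, so the errors in (22) add up to $O(|J_k|)$. If $i=0$, the single error is $O(|J_k|^{1/2})$. Summing (22) over the partition gives

$$
\log2\le C\big(|J_k|^{1/2}+k|J_k|\big).
$$

Thus $|J_k|\ge c/k$ for all large $k$, which is the desired contradiction. ∎

## VI. CONCLUSIONS

Near a standing ARZ shock, the three controls of [8] can place the shock without any sensor. For solutions with a single shock, the optimal open-loop rate of the full state is $t^{-1/2}$. Once weak shocks are allowed, finite time is possible exactly below the Hölder exponent $1/2$.

The inputs use exact knowledge of the model. The steady state is not a solution while they act, so (4) bounds the excursion but is not a Lyapunov stability statement. We have not treated model errors or relaxation terms. It also remains open whether hydraulic jumps, which have no transported marker, can be placed in a similar way.

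## REFERENCES

[1] A. Aw and M. Rascle, "Resurrection of 'second order' models of traffic flow," *SIAM J. Appl. Math.*, vol. 60, 2000.

[2] H. M. Zhang, "A non-equilibrium traffic model devoid of gas-like behavior," *Transp. Res. B*, vol. 36, 2002.

[3] V. Perrollaz, "Asymptotic stabilization of stationnary shock waves using a boundary feedback law," arXiv:1801.06335.

[4] G. Bastin, J.-M. Coron, A. Hayat and P. Shang, "Exponential boundary feedback stabilization of a shock steady state for the inviscid Burgers equation," *Math. Models Methods Appl. Sci.*, vol. 29, 2019.

[5] G. Bastin, J.-M. Coron, A. Hayat and P. Shang, "Boundary feedback stabilization of hydraulic jumps," *IFAC J. Syst. Control*, vol. 7, 2019.

[6] H. Yu, M. Diagne, L. Zhang and M. Krstic, "Bilateral boundary control of moving shockwave in LWR model of congested traffic," *IEEE Trans. Autom. Control*, vol. 66, 2021.

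[7] L. Zhang, H. Luan and J. Zhan, "Stabilization of stop-and-go waves in vehicle traffic flow," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[8] M. Cao, M. Diagne, P. Shang and L. Yu, "Exponential stabilization of moving shockwave in ARZ traffic model via boundary control: Explicit gains and arbitrary decay rate," arXiv:2604.01382.

[9] Y. Yuan, "Nonlinear effects of incoming time-periodic boundary conditions on shock waves for scalar conservation laws," arXiv:2510.26153.

[10] X. Zhang, P. Qu and H. Yu, "Time-periodic transonic shock solution in divergent nozzles," arXiv:2501.15212.

[11] J. Rauch, C. Xie and Z. Xin, "Global stability of steady transonic Euler shocks in quasi-one-dimensional nozzles," arXiv:1107.5856.

[12] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[13] R. Adler, "A study of locking phenomena in oscillators," *Proc. IRE*, vol. 34, 1946.

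[14] D. H. Wagner, "Equivalence of the Euler and Lagrangian equations of gas dynamics for weak solutions," *J. Differential Equations*, vol. 68, 1987.

[15] J. A. Laval and L. Leclercq, "The Hamilton-Jacobi partial differential equation and the three representations of traffic flow," *Transp. Res. B*, vol. 52, 2013.

[16] J.-P. Lebacque and M. M. Khoshyaran, "A variational formulation for higher order macroscopic traffic flow models of the GSOM family," *Transp. Res. B*, vol. 57, 2013.

[17] G. F. Newell, "A simplified theory of kinematic waves in highway traffic, part I: General theory," *Transp. Res. B*, vol. 27, 1993.

[18] G. Crippa and C. De Lellis, "Estimates and regularity results for the DiPerna-Lions flow," *J. Reine Angew. Math.*, vol. 616, 2008.

[19] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.

[20] C. Bardos, A. Y. le Roux and J.-C. Nédélec, "First order quasilinear equations with boundary conditions," *Comm. Partial Differential Equations*, vol. 4, 1979.

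[21] C. M. Dafermos, *Hyperbolic Conservation Laws in Continuum Physics*, 4th ed., Springer, 2016, Chapters 6 and 11.
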